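\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\pcov}{\mathrm{Pcov}}

\title{Optimal Sure Screening Exponents under\\ FDR Control with Knockoff Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small the probability of missing an active feature can be when a knockoff procedure must control the false discovery rate (FDR). We propose a model-free procedure that uses one knockoff copy and controls the FDR in finite samples at every level $\alpha$. Under the signal condition of Liu, Ke, Liu and Li (2022), it has the sure screening property for exponentially small $\alpha$, whereas their theorem needs $\alpha\ge 1/s$ for $s$ active features. Our main result is the exact exponential rate of the miss probability for fixed $s$, in the worst case over the inactive features. The rate is an explicit function of the law of the active features, their knockoffs and the response, and of the growth rates of the dimension and of $1/\alpha$. The procedure attains it without knowing that law, and no knockoff procedure does better. For weak signals the rate has a closed form and is optimal even among procedures that know the distribution of the features.
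\end{abstract}

\section{Introduction}

Studies in genomics, imaging and finance often record far more features than subjects, and their analysis begins by discarding most of the features. An active feature lost at this stage cannot be recovered later. For this reason Fan and Lv (2008) asked for the sure screening property: the probability of missing any active feature should tend to zero. Model-free methods with this property have since been built from general measures of dependence, such as distance correlation (Li, Zhong and Zhu, 2012).

A useful screening method should also limit the number of inactive features it keeps. Liu, Ke, Liu and Li (2022) met both requirements with PC-Knockoff, which combines projection correlation (Zhu et al., 2017) with knockoff features (Barber and Cand\`es, 2015; Cand\`es et al., 2018). Their Theorems 4 and 5 condition on the success of a preliminary screening step and use a second subsample of size $n_2$. The FDR is then at most $\alpha$. If each of the $s$ active features has a marginal signal of order at least $n_2^{-\kappa}$, with $\kappa<1/2$, and if $\alpha\ge1/s$, the miss probability is $O(n_2\exp\{-c\,n_2^{1-2\kappa}\})$ for some $c>0$. For $\alpha<1/s$ their procedure can lose the sure screening property. Two questions follow. Which levels are compatible with sure screening? At a given level, how small can the miss probability be?

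Later work bears mainly on the first question. The difficulty that knockoff filters have with few signals can be reduced by drawing several copies (Gimenez and Zou, 2019) or by conditional calibration (Luo, Fithian and Lei, 2022; Lee and Ren, 2024). One can also compare a feature with its knockoff one observation at a time (Watson and Wright, 2021; Shaer, Maman and Romano, 2023), and we borrow this idea. Gr\"unwald, Henzi and Lardy (2024) found the optimal growth rate of evidence against one conditional independence hypothesis. Phase diagrams are known for chi-square and Gaussian linear models (Gao, 2019; Ke, Liu and Ma, 2020). The recent screening method of Cheng, Li and Ke (2026) controls the FDR asymptotically. To our knowledge, the optimal miss probability of a model-free procedure with FDR control has not been identified.

The results closest to the second question come from information theory. Sample size thresholds for finding active inputs are reviewed by Malyutov (2013), and Scarlett and Cevher (2017) obtain them for independent features and a known observation model. Error exponents for a known channel go back to Gallager (1965) and, with erasures or lists, to Forney (1968). The nearest work to ours is Moulin (2008). For finite alphabets and a designed random code, he uses penalized empirical mutual information to obtain achievable false positive and false negative exponents over an unknown channel. Our features are observed, may be continuous, and may depend on each other in any way.

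In this paper we propose a procedure named Swap-Screen. It controls the FDR at every level, with no assumption on sparsity or on the regression model. Under the signal condition of Liu et al.\ (2022), it extends their conclusion to exponentially small levels. Our main result, Theorem~\ref{thm:main}, answers the second question. If $n^{-1}\log p\to R$ and $n^{-1}\log(1/\alpha)\to a$, the worst-case miss probability of Swap-Screen is
\[
\exp\Big\{-n\min_{B}F_B(|B|R+a)+o(n)\Big\}
\]
at continuity points of the explicit functions $F_B$, where $B$ runs over the nonempty sets of active features. No knockoff procedure has a larger exponent. The result needs no smoothness, moment or marginal signal condition. For weak signals of squared size $n^{-\kappa}$, it replaces the order $n^{1-2\kappa}$ by $n^{1-\kappa}$, allows every $\kappa<1$, and gives the best constant. The optimal miss probability can be exponentially smaller than the error probability of every estimator of the active set, so it cannot be obtained from a support recovery bound.

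Section~\ref{sec:proc} defines the procedure and states its FDR and sure screening properties. Section~\ref{sec:opt} gives upper and lower bounds in finite samples and deduces the optimal exponent. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Model-free screening with knockoff signs}\label{sec:proc}

\subsection{Knockoff features and their signs}

We observe $n\ge5$ independent copies of $(\bx,\tx,\by)$. Here $\bx=(X_1,\dots,X_p)$ is the feature vector, $\tx$ is its knockoff, and $\by\in\mathbb R^q$ is the response. We call $\A$ an active set if $\by$ is independent of $\bx$ given $\bx_\A$, and write $s=|\A|$. One usually takes the smallest such set, but our statements hold for each of them. Statements about sure screening assume $s\ge1$. We use the same knockoff condition as Liu et al.\ (2022).

\medskip\noindent{\bf Condition 1. (Exact knockoffs)}
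\begin{itemize}
\item[(a)] For each $j$, the law of $(\bx,\tx)$ is invariant under exchanging $X_j$ and $\widetilde X_j$.
\item[(b)] The vectors $\tx$ and $\by$ are conditionally independent given $\bx$.
\end{itemize}

Write each pair $(X_j,\widetilde X_j)$ as a sorted pair and a sign,
\[
M_j=\big(\min\{X_j,\widetilde X_j\},\ \max\{X_j,\widetilde X_j\}\big),\qquad \eps_j=\mathrm{sign}(X_j-\widetilde X_j),
\]
where an independent fair coin decides $\eps_j\in\{\pm1\}$ in case of a tie. The values in observation $i$ are $M_{ij}$ and $\eps_{ij}$. We call feature $j$ \emph{symmetric} if exchanging $X_j$ and $\widetilde X_j$ preserves the law of $(\bx,\tx,\by)$. The next lemma is the exchangeability property of Cand\`es et al.\ (2018), applied to each observation.

\begin{lemma}\label{lem:sign}
If every feature in $\N$ is symmetric, then the signs $\eps_{ij}$, $i\le n$, $j\in\N$, are i.i.d.\ uniform and are jointly independent of all sorted pairs, responses and other signs. Under Condition 1, every feature outside $\A$ is symmetric.
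\end{lemma}

\subsection{Two measures of evidence}

An e-value for feature $j$ is a nonnegative statistic whose mean is at most one when $j$ is symmetric. We construct two.

The first uses the marginal signal of Liu et al.\ (2022), $W_j=\mathrm{PC}(X_j,\by)^2-\mathrm{PC}(\widetilde X_j,\by)^2$, where PC is the projection correlation. Let $b_{klr}\in[0,\pi]$ be the angle between $\by_k-\by_r$ and $\by_l-\by_r$, taken to be zero if either vector vanishes. Define $a_{klr}$ and $\widetilde a_{klr}$ in the same way from $X_j$ and $\widetilde X_j$. We use the representation of Zhu et al.\ (2017),
\[
\pcov(X_j,\by)^2=\E\{a_{143}(b_{143}+b_{253}-2b_{243})\},\qquad \mathrm{PC}(X_j,\by)^2=\pcov(X_j,\by)^2/\sigma_j,
\]
where $\sigma_j=\pcov(X_j,X_j)\pcov(\by,\by)$. Let $T_j$ be the average of the kernel
\[
(a_{143}-\widetilde a_{143})(b_{143}+b_{253}-2b_{243})/(2\pi^2)
\]
over all ordered $5$-tuples of distinct observations. Under Condition 1, $\E T_j=\sigma_jW_j/(2\pi^2)$. Put
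\begin{equation}\label{eq:e1}
E_j^{(1)}=2^{-1/2}\exp(nT_j^2/100).
\end{equation}

The second e-value examines features jointly. Choose an integer $K\ge1$ and a power of two $h$. Cut the real line into $h$ intervals whose images under $\arctan$ have equal length. For a set $S$ of at most $K$ features, let $c_{iS}$ record the intervals containing the $2|S|+q$ coordinates of $(M_{iS},\by_i)$. For $U\subseteq S$, define
\[
N_{iS}(U)=\#\{k\le n:\ c_{kS}=c_{iS},\ \eps_{kU}=\eps_{iU}\},\qquad
L_S(U)=\prod_{i=1}^n\frac{2^{|U|}N_{iS}(U)}{N_{iS}(\varnothing)}.
\]
For $B\subseteq U$, the ratio $L_S(U)/L_S(U\setminus B)$ is the contingency table likelihood ratio statistic against the hypothesis that the signs in $B$ are fair coins. For $j\in S$, set
\begin{equation}\label{eq:weight}
\omega_j(S)=\min_{B\subseteq S\setminus\{j\}}\ p^{-|B|}\,\frac{L_S(S\setminus\{j\})}{L_S(S\setminus(B\cup\{j\}))},\qquad Z_j=\sum_{S\ni j,\ |S|\le K}\omega_j(S).
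\end{equation}
The minimum includes $B=\varnothing$, so $\omega_j(S)\le1=\omega_j(\{j\})$. With $\Gamma=(n+1)^{2^Kh^{2K+q}}$, put
\begin{equation}\label{eq:e2}
E_j^{(2)}=\frac1{\Gamma Z_j}\sum_{S\ni j,\ |S|\le K}\omega_j(S)\,\frac{L_S(S)}{L_S(S\setminus\{j\})}.
\end{equation}

\begin{remark}
The weights in \eqref{eq:weight} do not involve the signs of feature $j$, which makes \eqref{eq:e2} valid however many features are active. The minimum over $B$ is what yields the optimal exponent. With likelihood weights, a set of inactive features that fits well by chance could take almost all the weight from $\A$, and such an event may be only exponentially rare. With the minimum, $Z_j$ is large only with probability $\exp(-n^2)$; see Lemma~\ref{lem:Z}. Checking every subset of a candidate set has precedents in Moulin (2008) and Scarlett and Cevher (2017).
\end{remark}

\subsection{Swap-Screen procedure}

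We average the two e-values and apply the e-BH rule of Wang and Ramdas (2022), which Ren and Barber (2024) brought to knockoffs.

\medskip\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 1. Swap-Screen}\\[2pt]
{\bf Input:} the sample, a level $\alpha\in(0,1)$, and the integers $K$ and $h$.\\
{\bf 1. Evidence step.} For $j=1,\dots,p$, compute $E_j=(E_j^{(1)}+E_j^{(2)})/2$.\\
{\bf 2. Selection step.} Find the largest $\widehat k\ge1$ such that $\#\{j:E_j\ge p/(\alpha\widehat k)\}\ge\widehat k$.\\
{\bf Output:} $\hA=\{j:E_j\ge p/(\alpha\widehat k)\}$, or $\hA=\varnothing$ if there is no such $\widehat k$.}}
\medskip

\begin{theorem}[FDR control]\label{thm:fdr}
For every law of $(\bx,\tx,\by)$ and every set $\N$ of symmetric features, Algorithm 1 satisfies
\begin{equation}\label{eq:fdr}
\E\left[\frac{|\hA\cap\N|}{|\hA|\vee1}\right]\le\alpha .
\end{equation}
In particular, its FDR is at most $\alpha$ under Condition 1.
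\end{theorem}

\begin{theorem}[Sure screening]\label{thm:ss}
Assume Condition 1 and $\min_{j\in\A}\sigma_j|W_j|\ge2\pi^2w$ for some $w>0$. If $\alpha\ge3p\exp(-nw^2/400)$, then for any $s$, $K$ and $h$,
\[
\Pr(\A\subseteq\hA)\ge1-s\exp(-nw^2/200).
\]
\end{theorem}

To compare with Liu et al.\ (2022), run Algorithm 1 in place of their knockoff step, on $n_2$ observations and the $d<n_2/2$ features kept by their first step. As they do, condition on these features containing $\A$, and take the $\sigma_j$ to be bounded away from zero. Their assumption $\min_{j\in\A}W_j\ge4c_3n_2^{-\kappa}$ then gives a constant $c>0$ such that the miss probability is at most $s\exp(-2cn_2^{1-2\kappa})$ whenever $\alpha\ge3d\exp(-cn_2^{1-2\kappa})$. Since $s\le d$, this range includes every $\alpha\ge1/s$ once $n_2$ is large. If knockoffs are available for all $p$ features, neither the split nor the conditioning is needed.

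\section{Optimal screening under FDR control}\label{sec:opt}

\subsection{Motivation}

Theorem~\ref{thm:ss} does not say whether its bound can be improved. To pose that question, we specify the competing procedures and the laws on which they are compared.

A \emph{knockoff procedure} is any selection rule, possibly randomized, that satisfies \eqref{eq:fdr} for every law and every set $\N$ of symmetric features. Swap-Screen is one. So is the knockoff+ filter with any antisymmetric statistic, since its FDR proof uses only this symmetry. A \emph{model-X procedure} is given the law of $(\bx,\tx)$ as well as the data, and must satisfy \eqref{eq:fdr} only under Condition 1, with $\N=\A^c$. This larger class includes methods that draw more knockoffs or resample the features.

The signal condition in Theorem~\ref{thm:ss} concerns only the law $Q$ of $(\bx_\A,\tx_\A,\by)$. We call $Q$ the \emph{core} and identify it with the law of $\bz=(M_\A,\eps_\A,\by)$. The best guarantee that a procedure can offer in terms of the core is
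\[
\beta_n(\hA,Q)=\sup\ \Pr(\A\not\subseteq\hA).
\]
The supremum is over all laws in dimension $p$ that satisfy Condition 1 and have an active set $\A$ with core $Q$. Our lower bounds allow the procedure to depend on $Q$.

Let $Q_0$ be the law obtained from $Q$ by replacing $\eps_\A$ with independent fair signs. The density
\[
f=dQ/dQ_0=2^s\Pr(\eps_\A\mid M_\A,\by)
\]
always exists and is at most $2^s$. For a function $u$ of $\bz$, let $\av{u}{B}$ be its average over the $2^{|B|}$ values of $\eps_B$. For nonempty $B\subseteq\A$, $\rho\ge0$ and $r\in\mathbb R$, define
\begin{equation}\label{eq:F}
\Psi_B(\rho)=-\log\int\av{f^{1/(1+\rho)}}{B}^{\,1+\rho}\,dQ_0,\qquad F_B(r)=\sup_{\rho\ge0}\{\Psi_B(\rho)-\rho r\}\in[0,\infty].
\end{equation}
These are the function of Gallager (1965) and the sphere-packing exponent of coding theory, formed here from the knockoff signs. Let $f^h$, $\Psi_B^h$ and $F_B^h$ be the same objects when each coordinate of $(M_\A,\by)$ is replaced by its interval. Finally, put
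\[
\tau_B=|B|\log p+\log(1/\alpha).
\]
In this section and the next, sums and minima over $B$ run over the nonempty subsets of $\A$.

\subsection{Non-asymptotic bounds}

\begin{theorem}[Upper bound]\label{thm:up}
Let $\xi=2+\log\{2\Gamma^2(Kn^2)^K\}$. For every core with $s\le K$, Algorithm 1 satisfies
\[
\beta_n(\hA,Q)\le\sum_B\exp\Big\{-nF_B^h\Big(\frac{\tau_B+\xi}{n}\Big)\Big\}+s\exp(-n^2).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Let $\alpha\le1/2$, $p\ge6s$ and $\zeta_B=|B|\log(288s^2)+10\sqrt{|B|\tau_B}$. For every core and every knockoff procedure,
\[
\beta_n(\hA,Q)\ge\frac18\exp\Big\{-n\min_BF_B\Big(\frac{\tau_B-\zeta_B}{n}\Big)\Big\}.
\]
\end{theorem}

The leading exponents in these bounds differ only through the binning and the terms $\xi$ and $\zeta_B$. All three become negligible in the settings considered next.

\subsection{The optimal exponent}

\noindent{\bf Condition 2. (Asymptotic regimes)} The numbers $s$ and $q$ are fixed, $p\to\infty$, and $\alpha=\alpha_n\le1/2$. Algorithm 1 uses $K\to\infty$ and $h\to\infty$ so slowly that $2^Kh^{2K+q}=O(\log n)$. For some $R,a\in[0,\infty)$, one of the following holds.
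\begin{itemize}
\item[(a)] (Fixed signals) The core is fixed, $n^{-1}\log p\to R$ and $n^{-1}\log(1/\alpha)\to a$.
\item[(b)] (Weak signals) The law of $(\bx_\A,\tx_\A)$ is fixed. Given $\bx_\A$, the response has density $1+\theta_n\phi(\bx_\A,\by)$ with respect to a fixed probability measure $\nu$, where $\phi$ is bounded and measurable. Moreover $0<\theta_n\to0$, $n\theta_n^2/\log^2n\to\infty$, $(n\theta_n^2)^{-1}\log p\to R$ and $(n\theta_n^2)^{-1}\log(1/\alpha)\to a$.
\end{itemize}
A fixed level corresponds to $a=0$. In case (b), let $Q_*$ be the core at $\theta_n=0$, and put
\[
J_B=\frac12\int(\phi-\av{\phi}{B})^2\,dQ_* .
\]

\begin{theorem}[Optimal sure screening exponent]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Assume Condition 2 (a), and that each $F_B:[0,\infty)\to[0,\infty]$ is continuous at $|B|R+a$. Then Algorithm 1 satisfies
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(\hA,Q)=\min_BF_B(|B|R+a).
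\]
For every sequence of knockoff procedures, the corresponding upper limit is at most this value.
\item[(ii)] Assume Condition 2 (b). Then Algorithm 1 satisfies
\[
\lim_{n\to\infty}-\frac1{n\theta_n^2}\log\beta_n(\hA,Q)=\min_B\Big(\sqrt{J_B}-\sqrt{|B|R+a}\Big)_+^2 .
\]
For every sequence of model-X procedures, the corresponding upper limit is at most this value.
\end{itemize}
\end{theorem}

One choice of $K$ and $h$ attains both limits for all cores and all $(R,a)$. For each fixed $\alpha\le1/2$ the exponent is the same, so the optimal miss probability has no phase transition at $\alpha=1/s$.

In case (b), a joint distribution function of a feature and the response differs from the product of its marginals by $O(\theta_n)$. Hence $W_j=O(\theta_n^2)$ when $\sigma_j$ is bounded away from zero. For $\theta_n^2=n^{-\kappa}$, the theorem of Liu et al.\ (2022) therefore gives at best an exponent of order $n^{1-2\kappa}$, and only if $\kappa<1/2$. Part (ii) gives the exact constant on the scale $n^{1-\kappa}$ for every $\kappa\in(0,1)$.

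\begin{remark}
The function $F_B$ is convex, nonincreasing and lower semicontinuous. It can thus be discontinuous on $[0,\infty)$ only at $\inf\{r\ge0:F_B(r)<\infty\}$, and only if that number is positive. If $\by$ has a positive conditional density given $\bx_\A$, then $F_B(0)\le-\log\int\min_{\eps_\A}f\,dQ_0<\infty$, and part (i) holds for all $(R,a)$.
\end{remark}

\begin{remark}\label{rem:ends}
The two ends of the exponent curve are familiar. We have $F_B(r)>0$ exactly when $r$ is less than the conditional mutual information $I(\eps_B;\by\mid M_\A,\eps_{\A\setminus B})$; see Appendix A.4. So the exponent vanishes at a threshold of the type reviewed by Malyutov (2013). At the other end, letting $\rho\to\infty$ gives $F_B(0)=-\log\int\exp\av{\log f}{B}\,dQ_0$. By Jensen's inequality this is smallest at a singleton $\{j\}$, where it is the Bhattacharyya distance between $Q$ and its image under the exchange of $X_j$ and $\widetilde X_j$.
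\end{remark}

\section{Examples}\label{sec:ex}

\subsubsection*{Example 1: Pure interaction}

Let the $X_j$ be independent fair signs and let $\tx=-\bx$. Let the response be $\prod_{j\in\A}X_j$, with its sign reversed independently with probability $\gamma\in(0,1/2)$. If $s\ge2$, then $W_j=0$ for every $j$, and the marginal signal condition fails. The density $f$ takes the values $2\gamma$ and $2(1-\gamma)$, so for every $B$,
\[
\Psi_B(\rho)=\rho\log2-(1+\rho)\log\{\gamma^{1/(1+\rho)}+(1-\gamma)^{1/(1+\rho)}\}.
\]
The optimal exponent is $F_\A(sR+a)$. At $R=a=0$ it equals $-\log\{2\sqrt{\gamma(1-\gamma)}\}$, which is about $1.61$ for $\gamma=0.01$.

Exact recovery of $\A$ is much less reliable. Columns $1$ and $s+1$ coincide with probability $2^{-n}$, and on that event the data have the same distribution for $\A=\{1,\dots,s\}$ and for $\A=\{2,\dots,s+1\}$. Every estimator thus has $\Pr(\hA\ne\A)\ge2^{-n-1}$ for one of these sets. Its exponent is at most $\log2\approx0.69$.

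\subsubsection*{Example 2: Weak linear effects}

Let the active features be bounded, with any dependence among them. Let $Y\in\{\pm1\}$ satisfy $\E(Y\mid\bx)=\theta_n\sum_{j\in\A}b_jX_j$. With $\nu$ uniform, $\phi-\av{\phi}{B}=Y\sum_{j\in B}b_j(X_j-\widetilde X_j)/2$. The cross terms in its square have mean zero by Condition 1 (a), so
\[
J_B=\frac18\sum_{j\in B}b_j^2\,\E(X_j-\widetilde X_j)^2 .
\]
Put $J_{\min}=\min_{j\in\A}J_{\{j\}}$. Since $\sqrt{J_B}-\sqrt{|B|R+a}\ge\sqrt{|B|}\,(\sqrt{J_{\min}}-\sqrt{R+a})$, the limit in Theorem~\ref{thm:main} (ii) is $(\sqrt{J_{\min}}-\sqrt{R+a})_+^2$.

\section{Conclusion}\label{sec:con}

With one knockoff copy, Swap-Screen controls the FDR at every level and misses an active feature with a probability of optimal exponential order. The result has three limits. First, optimality is in the worst case over the inactive features, and the limit theorem keeps $s$ fixed. For large $s$ we rely on Theorem~\ref{thm:ss}, which we do not claim is sharp. Second, for fixed signals the lower bound covers knockoff procedures, and we leave open the optimal exponent when the feature distribution is known. Third, computing \eqref{eq:e2} involves all sets of at most $K$ features, and the factor $\Gamma$ is large in moderate samples. The second e-value establishes what is attainable and is not proposed as a practical algorithm.

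\section*{Appendix: Proofs of the results in Sections \ref{sec:proc} and \ref{sec:opt}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proof of Lemma~\ref{lem:sign} and Theorem~\ref{thm:fdr}}

Exchanging $X_j$ and $\widetilde X_j$, and reversing the coin in case of a tie, fixes $M_j$ and reverses $\eps_j$. The observations are independent. Hence, for $j\in\N$, reversing any single $\eps_{ij}$ preserves the law of the sample. These reversals generate all sign changes in the columns $\N$, which proves the first claim of Lemma~\ref{lem:sign}. Under Condition 1, the law of $\by$ given $(\bx,\tx)$ depends only on $\bx_\A$. An exchange at $j\notin\A$ preserves both $\bx_\A$ and the law of $(\bx,\tx)$, so $j$ is symmetric.

We next record a standard fact from the method of types (Csisz\'ar and K\"orner, 2011).

\begin{lemma}\label{lem:types}
Let $B\subseteq U\subseteq S$ with $|S|\le K$, and let $L=L_S(U)/L_S(U\setminus B)$.
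\begin{itemize}
\item[(i)] If $g\ge0$ and $\av{g}{B}=1$, then $L\ge\prod_ig(c_{iS},\eps_{iU})$.
\item[(ii)] With the other data fixed, the average of $L$ over all values of $(\eps_{ij})_{i\le n,j\in B}$ is at most $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
For a table $t$ of counts indexed by $(c_S,\eps_U)$, let $g_t=t/\av{t}{B}$, with $g_t=1$ where the denominator vanishes. Then $\av{g_t}{B}=1$, and $L=\prod_ig_t(c_{iS},\eps_{iU})$ when $t$ is the observed table. Part (i) holds because empirical frequencies maximize a multinomial likelihood. There are at most $\Gamma$ tables with total count $n$. Thus $L\le\sum_t\prod_ig_t(c_{iS},\eps_{iU})$, and each of these at most $\Gamma$ products has average one.
\end{proof}

We also use the bounded differences inequality (McDiarmid, 1989). If $T$ is a function of $n$ independent variables and changing one of them changes $T$ by at most $b$, then $\E\exp\{\lambda(T-\E T)\}\le\exp(\lambda^2nb^2/8)$ for all real $\lambda$. The kernel of $T_j$ lies in $[-1,1]$, and each observation occurs in a fraction $5/n$ of the tuples. So we may take $b=10/n$.

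Let $j$ be symmetric, and condition on all the data except the signs in column $j$. Reversing all these signs reverses $T_j$, so its conditional mean is zero. Hence $\E\exp(\lambda\sqrt nT_j/5)\le\exp(\lambda^2/2)$. If $\eta$ is an independent standard normal variable, then
\[
\E\exp(nT_j^2/100)=\E\exp\{\eta\sqrt nT_j/(5\sqrt2)\}\le\E\exp(\eta^2/4)=\sqrt2 .
\]
Thus $\E E_j^{(1)}\le1$. Under the same conditioning, the weights $\omega_j(S)/Z_j$ are constants that sum to one. Lemma~\ref{lem:types} (ii) with $U=S$ and $B=\{j\}$ gives $\E E_j^{(2)}\le1$.

If $\hA$ is nonempty, then $|\hA|\ge\widehat k$, so each selected feature satisfies $1/|\hA|\le\alpha E_j/p$. The left side of \eqref{eq:fdr} is therefore at most $(\alpha/p)\sum_{j\in\N}\E E_j\le\alpha$. \qed

\subsection*{A.2\quad Proof of Theorem~\ref{thm:ss}}

Algorithm 1 selects every $j$ with $E_j\ge p/\alpha$. For $j\in\A$ we have $|\E T_j|\ge w$. The bounded differences inequality, applied to the $n$ observations, and Markov's inequality give
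\[
\Pr(|T_j|<w/2)\le\exp(-nw^2/200).
\]
If $|T_j|\ge w/2$, then $E_j\ge2^{-3/2}\exp(nw^2/400)\ge p/\alpha$. A union bound over $\A$ completes the proof. \qed

\subsection*{A.3\quad Proof of Theorem~\ref{thm:up}}

Fix a law that satisfies Condition 1 and has core $Q$. The main step is a bound on $Z_j$. Its proof follows the moment method for upper tails of subgraph counts (Janson, Oleszkiewicz and Ruci\'nski, 2004).

\begin{lemma}\label{lem:Z}
If $s\le K$ and $j\in\A$, then $\Pr\{Z_j>e^2\Gamma(Kn^2)^K\}\le\exp(-n^2)$.
\end{lemma}

\begin{proof}
Let $1\le\ell\le n^2$. Fix sets $S_1,\dots,S_{\ell-1}$ that occur in the sum $Z_j$, and put
\[
\Omega=\prod_{t<\ell}\omega_j(S_t),\qquad D=\A\cup S_1\cup\dots\cup S_{\ell-1}.
\]
Then $j\in D$ and $|D|\le Kn^2$. For a further set $S$ in the sum, take $B=S\setminus D$ in \eqref{eq:weight}. The features in $B$ are inactive, so by Lemma~\ref{lem:sign} their signs are uniform given all other data. These signs do not enter $\Omega$. Lemma~\ref{lem:types} (ii) with $U=S\setminus\{j\}$ therefore gives
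\[
\E\{\Omega\,\omega_j(S)\}\le\Gamma p^{-|S\setminus D|}\,\E\Omega .
\]
The set $S\cap D$ is nonempty and has at most $K$ elements, so it takes at most $|D|^K$ values. The sum of $p^{-|B|}$ over all $B\subseteq\{1,\dots,p\}$ is $(1+1/p)^p\le e$. Hence $\E(\Omega Z_j)\le e\Gamma(Kn^2)^K\E\Omega$. Summing over $S_1,\dots,S_{\ell-1}$ yields
\[
\E Z_j^\ell\le e\Gamma(Kn^2)^K\,\E Z_j^{\ell-1}.
\]
Iterate up to $\ell=n^2$ and apply Markov's inequality to $Z_j^{n^2}$.
\end{proof}

For nonempty $B\subseteq\A$, put $\Lambda_B=\log\{L_\A(\A)/L_\A(\A\setminus B)\}$. Keeping only the term $S=\A$ in \eqref{eq:e2}, we find for $j\in\A$ that
\[
E_j\ge\frac1{2\Gamma Z_j}\ \min_{B:\ j\in B\subseteq\A}p^{1-|B|}e^{\Lambda_B}.
\]
If $Z_j\le e^2\Gamma(Kn^2)^K$, then $2\Gamma Z_j\le e^\xi$. If also $\Lambda_B\ge\tau_B+\xi$ for all $B$, then $E_j\ge p/\alpha$ and $j$ is selected. By Lemma~\ref{lem:Z},
\begin{equation}\label{eq:union}
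\Pr(\A\not\subseteq\hA)\le\sum_B\Pr(\Lambda_B<\tau_B+\xi)+s\exp(-n^2).
\end{equation}

Fix $B$ and $\rho\ge0$. Let $u=\av{(f^h)^{1/(1+\rho)}}{B}$ and $g=(f^h)^{1/(1+\rho)}/u$, with $g=1$ where $u=0$. Then $\av{g}{B}=1$ and $f^h=(gu)^{1+\rho}$. Also $g>0$ almost surely under $Q$, and
\[
\int g^{-\rho}\,dQ=\int g\,u^{1+\rho}\,dQ_0=\int u^{1+\rho}\,dQ_0=\exp\{-\Psi_B^h(\rho)\}.
\]
Lemma~\ref{lem:types} (i) gives $\Lambda_B\ge\sum_i\log g(\bz_i)$. By Markov's inequality,
\[
\Pr(\Lambda_B<\tau_B+\xi)\le\exp\{\rho(\tau_B+\xi)-n\Psi_B^h(\rho)\}.
\]
Take the infimum over $\rho$ and substitute in \eqref{eq:union}. The resulting bound depends on the law only through $Q$. \qed

\subsection*{A.4\quad Proof of Theorem~\ref{thm:low}}

We use the change of measure argument for sphere-packing bounds (Csisz\'ar and K\"orner, 2011), with FDR control in place of a restriction on the size of the output. Fix a nonempty $B\subseteq\A$ and put $\tau^-=\tau_B-|B|\log(288s^2)$. For a law $V$ of $\bz$, let $V^B$ be the law obtained by replacing $\eps_B$ with independent fair signs. Write
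\[
g=dV/dV^B,\qquad G=\sum_{i=1}^n\log g(\bz_i).
\]

\begin{lemma}\label{lem:conv}
Let $\alpha\le1/2$, $p\ge6s$ and $V\ll Q$. Suppose that for some real $t$ the event
\[
\mathcal D=\Big\{G\le\tau^-,\ \ \sum_{i=1}^n\log\frac{dV}{dQ}(\bz_i)\le t\Big\}
\]
satisfies $V^n(\mathcal D)\ge7/8$. Then every knockoff procedure has $\beta_n(\hA,Q)\ge e^{-t}/8$.

Suppose also that $(M_\A,\eps_\A)$ has the same law under $V$ as under $Q$, and that under $V$ the law of $\by$ given $(M_\A,\eps_\A)$ depends only on $(M_\A,\bx_\A)$. Then the bound holds for every model-X procedure.
\end{lemma}

\begin{proof}
\emph{Construction.} Label the coordinates of the core $1,\dots,s$, and let $m=\lfloor p/s\rfloor-2\ge p/(2s)$. Form $s$ blocks of $m+2$ features. Block $j$ contains $m$ \emph{candidates}, which share the sorted pair $M_j$ and each have their own sign. It also contains two \emph{auxiliary} features, equal to the two coordinates of $M_j$, each of which is its own knockoff. Any remaining features and their knockoffs are zero.

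For $v\in\{1,\dots,m\}^s$, let $\A_v$ consist of candidate $v_j$ from each block $j$. Let $P_{V,v}$ be the law of $n$ independent observations in which $(M_1,\dots,M_s,\eps_{\A_v},\by)$ has law $V$ and all other candidate signs are independent fair coins. We include any randomization of the procedure in this law, and compute $G$ and $\mathcal D$ from the columns $\A_v$. Under $Q$, the signs are uniform and independent of the sorted pairs, by Condition 1 (a). So $P_{Q,v}$ satisfies Condition 1, with active set $\A_v$ and core $Q$.

We use \eqref{eq:fdr} in two cases:
\begin{itemize}
\item[(1)] under $P_{V,v}$, with $\N$ the features that are neither auxiliary nor in $\A_v$;
\item[(2)] under $P_{V^B,v}$, with $\N$ the candidates in the blocks $j\in B$.
\end{itemize}
In both cases the features in $\N$ are symmetric, so \eqref{eq:fdr} holds for a knockoff procedure. Under the additional assumptions, both laws have the same distribution of $(\bx,\tx)$ as $P_{Q,v}$. In case (1) the law of $\by$ given $(\bx,\tx)$ then depends only on the auxiliary features and $\bx_{\A_v}$. In case (2) it depends only on the auxiliary features and the members of $\A_v$ in blocks outside $B$. Both laws thus satisfy Condition 1 with an active set disjoint from $\N$, and \eqref{eq:fdr} holds for a model-X procedure too.

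\emph{Large selected sets.} In case (1), exactly $3s$ features lie outside $\N$. If $|\hA|>12s$, the ratio in \eqref{eq:fdr} exceeds $3/4$. Hence
\begin{equation}\label{eq:large}
P_{V,v}(|\hA|>12s)\le4\alpha/3\le2/3 .
\end{equation}

\emph{Small selected sets.} The density of $P_{V,v}$ with respect to $P_{V^B,v}$ is $e^G$, so
\[
P_{V,v}(\A_v\subseteq\hA,\ |\hA|\le12s,\ \mathcal D)\le e^{\tau^-}P_{V^B,v}(\A_v\subseteq\hA,\ |\hA|\le12s).
\]
The law $P_{V^B,v}$ does not depend on $v_B=(v_j)_{j\in B}$. Let $k_j$ be the number of selected candidates in block $j$. When $|\hA|\le12s$, the number of values of $v_B$ for which $\A_v\subseteq\hA$ is at most
\[
\prod_{j\in B}k_j\le(12s)^{|B|-1}|\hA\cap\N|\le(12s)^{|B|}\frac{|\hA\cap\N|}{|\hA|\vee1},
\]
with $\N$ as in case (2). Average over $v_B$, apply \eqref{eq:fdr}, and then average over the other coordinates of $v$. This gives
\begin{equation}\label{eq:small}
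m^{-s}\sum_vP_{V,v}(\A_v\subseteq\hA,\ |\hA|\le12s,\ \mathcal D)\le\alpha e^{\tau^-}\Big(\frac{24s^2}{p}\Big)^{|B|}=12^{-|B|}\le\frac1{12}.
\end{equation}

\emph{Change of measure.} By \eqref{eq:large} and \eqref{eq:small}, some $v$ satisfies
\[
P_{V,v}(\A_v\not\subseteq\hA,\ \mathcal D)\ge\frac78-\frac23-\frac1{12}=\frac18 .
\]
On $\mathcal D$ we have $dP_{V,v}/dP_{Q,v}\le e^t$. Therefore $P_{Q,v}(\A_v\not\subseteq\hA)\ge e^{-t}/8$.
\end{proof}

We now choose $V$. For $\rho\ge0$, let $u_\rho=\av{f^{1/(1+\rho)}}{B}$ and $g_\rho=f^{1/(1+\rho)}/u_\rho$, with $g_\rho=1$ where $u_\rho=0$. Define the probability law
\[
dV_\rho=e^{\Psi_B(\rho)}g_\rho u_\rho^{1+\rho}\,dQ_0,\qquad\text{and put}\quad I(\rho)=\int\log g_\rho\,dV_\rho .
\]
Then $V_0=Q$ and $V_\rho\ll Q$. Since $\av{g_\rho}{B}=1$ and $f=(g_\rho u_\rho)^{1+\rho}$,
\begin{equation}\label{eq:tilt}
dV_\rho/dV_\rho^B=g_\rho,\qquad dV_\rho/dQ=e^{\Psi_B(\rho)}g_\rho^{-\rho}.
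\end{equation}
We have $g_\rho\le2^{|B|}$ and $u_\rho^{1+\rho}\le2^s$. So $\Psi_B$ and $I$ are continuous, by bounded convergence. The Kullback--Leibler divergence of $V_\rho$ from $Q$ is nonnegative, and \eqref{eq:tilt} turns this into
\begin{equation}\label{eq:kl}
\Psi_B(\rho)\ge\rho I(\rho).
\end{equation}

For $b\ge0$ and $x\le b$ we have $x^2\le(2+b)(e^{-x}-1+x)$. For $x\le0$ this follows from the exponential series, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. Apply it to $x=\log g_\rho$ with $b=|B|\log2$. Since $\int g_\rho^{-1}dV_\rho\le1$, we obtain
\[
\int(\log g_\rho)^2\,dV_\rho\le3|B|\,I(\rho).
\]
Put $\delta=5\sqrt{|B|\tau_B}$, so that $\tau_B-\zeta_B=\tau^--2\delta$. Whenever $nI(\rho)\le\tau_B$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
V_\rho^n\{|G-nI(\rho)|\le\delta\}\ge1-3/25>7/8 .
\end{equation}
By the continuity of $I$, one of three cases occurs.

\emph{Case 1: $nI(0)\le\tau^--\delta$.} By \eqref{eq:cheb}, Lemma~\ref{lem:conv} applies with $V=Q$ and $t=0$. So $\beta_n\ge1/8$, which suffices because $F_B\ge0$.

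\emph{Case 2: $nI(\rho)=\tau^--\delta$ for some $\rho$.} On the event in \eqref{eq:cheb}, $\tau_B-\zeta_B\le G\le\tau^-$. By \eqref{eq:tilt}, on the same event,
\[
\sum_i\log\frac{dV_\rho}{dQ}(\bz_i)=n\Psi_B(\rho)-\rho G\le nF_B\Big(\frac{\tau_B-\zeta_B}n\Big).
\]
If the right side is finite, Lemma~\ref{lem:conv} applies with $t$ equal to it. Otherwise there is nothing to prove for this $B$.

\emph{Case 3: $nI(\rho)>\tau^--\delta$ for all $\rho$.} By \eqref{eq:kl}, $n\Psi_B(\rho)-\rho(\tau_B-\zeta_B)\ge\rho\delta$ for all $\rho$. So $F_B\{(\tau_B-\zeta_B)/n\}=\infty$.

In every case $\beta_n\ge\frac18\exp[-nF_B\{(\tau_B-\zeta_B)/n\}]$. Since $B$ was arbitrary, the theorem follows. \qed

\medskip
For Remark~\ref{rem:ends}, note that $I(0)=I(\eps_B;\by\mid M_\A,\eps_{\A\setminus B})$. Jensen's inequality, applied twice, gives
\[
\Psi_B(\rho)=-\log\int g_\rho^{-\rho}\,dQ\le\rho\int\log g_\rho\,dQ\le\rho I(0).
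\]
With \eqref{eq:kl} and the continuity of $I$, this shows that $F_B(r)>0$ if and only if $r<I(0)$.

\subsection*{A.5\quad Proof of Theorem~\ref{thm:main}}

Write $r_B=|B|R+a$. Under Condition 2, $s\le K$ for large $n$, and $\xi=O(\log^2n)$. By Theorem~\ref{thm:fdr}, Algorithm 1 belongs to both classes of procedures. In each part it therefore suffices to bound the lower limit for Algorithm 1 and the upper limit for an arbitrary procedure of the class.

\emph{Part (i).} The partitions are nested and generate the Borel sets. Under $Q_0$, the function $f^h$ is the conditional expectation of $f$ given the intervals and the signs. So $f^h\to f$ almost surely, by martingale convergence. By bounded convergence, $\Psi_B^h(\rho)\to\Psi_B(\rho)$ for each $\rho$. Since $(\tau_B+\xi)/n\to r_B$,
\[
\liminf_nF_B^h\{(\tau_B+\xi)/n\}\ge\sup_{\rho\ge0}\{\Psi_B(\rho)-\rho r_B\}=F_B(r_B).
\]
Theorem~\ref{thm:up} gives the bound for Algorithm 1. Conversely, $p\to\infty$ implies $\zeta_B=o(\tau_B)$. So $(\tau_B-\zeta_B)/n$ is eventually nonnegative and tends to $r_B$. Theorem~\ref{thm:low} and the continuity assumption give the bound for every knockoff procedure.

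\emph{Part (ii), Algorithm 1.} Write $\theta=\theta_n$. Let $\phi^h$ be the conditional expectation of $\phi$ under $Q_*$ given the intervals and the signs. The binned core has density $1+\theta\phi^h$ with respect to the binned $Q_*$. This density equals $f^h$ times a factor that does not depend on the signs, namely the density of the binned $Q_0$. Hence
\[
\exp\{-\Psi_B^h(\rho)\}=\int\av{(1+\theta\phi^h)^{1/(1+\rho)}}{B}^{\,1+\rho}\,dQ_* .
\]
For fixed $\rho$, Taylor's theorem shows that the integrand equals
\[
1+\theta\av{\phi^h}{B}-\frac{\rho\,\theta^2}{2(1+\rho)}\big\{\av{(\phi^h)^2}{B}-\av{\phi^h}{B}^2\big\}+O(\theta^3).
\]
The remainder is uniform in $\bz$ and $h$, since $|\phi^h|\le\sup|\phi|$. The linear term integrates to zero, and $\phi^h\to\phi$ in $L^2(Q_*)$. So $\Psi_B^h(\rho)/\theta^2\to\rho J_B/(1+\rho)$. Since $(\tau_B+\xi)/(n\theta^2)\to r_B$,
\[
\liminf_n\theta^{-2}F_B^h\Big(\frac{\tau_B+\xi}{n}\Big)\ge\sup_{\rho\ge0}\Big\{\frac{\rho J_B}{1+\rho}-\rho r_B\Big\}=\big(\sqrt{J_B}-\sqrt{r_B}\big)_+^2 .
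\]
Now apply Theorem~\ref{thm:up}.

\emph{Part (ii), arbitrary procedures.} Fix $B$. If $r_B=0$, take $\lambda=0$. Otherwise take any $\lambda\in[0,1]$ with $\lambda^2J_B<r_B$. Define $V$ by
\[
dV/dQ_*=1+\theta\{\lambda\phi+(1-\lambda)\av{\phi}{B}\},\qquad\text{so that}\quad dV^B/dQ_*=1+\theta\av{\phi}{B}.
\]
The first density is a function of $(M_\A,\bx_\A,\by)$ and integrates to one over $\by$ with respect to $\nu$. So $V$ satisfies the additional assumptions of Lemma~\ref{lem:conv}, and $V\ll Q$ for large $n$.

Consider two probability densities $1+\theta\phi_1$ and $1+\theta\phi_2$ with respect to $Q_*$, with $\phi_1$ and $\phi_2$ bounded. By Taylor's theorem, under the first density their log ratio has mean $\frac12\theta^2\int(\phi_1-\phi_2)^2dQ_*+O(\theta^3)$ and variance $O(\theta^2)$. Since $n\theta^2\to\infty$, Chebyshev's inequality gives, in $V^n$-probability,
\[
\frac{G}{n\theta^2}\to\lambda^2J_B,\qquad\frac1{n\theta^2}\sum_i\log\frac{dV}{dQ}(\bz_i)\to(1-\lambda)^2J_B .
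\]
If $r_B>0$, then $\tau^-/(n\theta^2)\to r_B>\lambda^2J_B$, so $G\le\tau^-$ with probability tending to one. If $r_B=0$, then $G=0\le\tau^-$ for large $n$, because $p\to\infty$. For any $\eta>0$, Lemma~\ref{lem:conv} thus applies for large $n$ with $t=n\theta^2\{(1-\lambda)^2J_B+\eta\}$. Consequently every sequence of model-X procedures satisfies
\[
\limsup_n-\frac1{n\theta^2}\log\beta_n(\hA,Q)\le(1-\lambda)^2J_B .
\]
The infimum of the right side over the permitted $\lambda$ is $(\sqrt{J_B}-\sqrt{r_B})_+^2$. Minimizing over $B$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

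Cheng, C., Li, R. and Ke, Y. (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

Csisz\'ar, I. and K\"orner, J. (2011). \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.

Forney, G. D. (1968). Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory} 14, 206--220.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 3--18.

Gao, Z. (2019). Five shades of grey: phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. \emph{Proc. AISTATS}.

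Gr\"unwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. \emph{J. Amer. Statist. Assoc.} 119, 1554--1565.

Janson, S., Oleszkiewicz, K. and Ruci\'nski, A. (2004). Upper tails for subgraph counts in random graphs. \emph{Israel J. Math.} 142, 61--92.

Ke, Z. T., Liu, J. S. and Ma, Y. (2020). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. \emph{J. Amer. Statist. Assoc.} 107, 1129--1139.

Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. \emph{J. Amer. Statist. Assoc.} 117, 428--443. arXiv:1908.06597.

Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

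Malyutov, M. (2013). Search for sparse active inputs: a review. In \emph{Information Theory, Combinatorics, and Search Theory}. Springer.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Moulin, P. (2008). Universal fingerprinting: capacity and random-coding exponents. arXiv:0801.3837.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B} 86, 122--154.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63, 593--620.

Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. \emph{Proc. AISTATS}.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.

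Watson, D. S. and Wright, M. N. (2021). Testing conditional independence in supervised learning algorithms. \emph{Machine Learning} 110, 2107--2129.

Zhu, L., Xu, K., Li, R. and Zhong, W. (2017). Projection correlation between two random vectors. \emph{Biometrika} 104, 829--843.

\endgroup
\end{document}
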